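# Paying Once for the Best Crowd: Logarithmic Overhead in Online Regression with Overlapping Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

A user predicts bounded labels under squared loss, with free access to $K$ Markovian data sources whose similarity to its own is unknown. Liu and Liu bounded the overhead of learning this similarity by $O(\sqrt{\log t/t})$ in round $t$. We determine the optimal order of the total overhead. We assume known bounds on the mixing times and on the ratios of the stationary feature distributions to a known reference distribution, and treat these bounds as constants. Our algorithm's expected error in every round is at most a constant times the fast-rate error bound of that round's best crowd, plus an overhead whose sum over all time is $O(\log K)$. This sum is independent of the horizon, the dimension of the hypothesis class and the gaps between sources. A lower bound shows that order $\log K$ is necessary once $K$ exceeds a constant times the squared dimension. A second lower bound shows that the overhead can be linear in $K$ when the ratios are not bounded by a constant.

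## Introduction

A learner whose data arrive slowly can borrow from other sources, trading bias for variance. Liu and Liu [13], building on Crammer, Kearns and Wortman [7], studied this trade-off online. They call the optimal set of sources the user's *best crowd*, and observe that it shrinks as data accumulate. Their Theorem 5 states that learning the similarities adds $O(\sqrt{\log t/t})$ to the error bound at time $t$. By their Eqn. (18), the entire benefit of the crowd is at most of this same order. Their analysis therefore leaves open how much of the benefit survives.

Later work suggests that much of it can be lost. Hanneke and Kpotufe [10] and Hanneke and Xu [11] prove that adapting to unknown source quality is impossible in general for classification. Chakraborty and Maity [4] prove impossibility for parameter estimation, in particular when the sources greatly outnumber the dimensions. Each of these results fixes the sample size and then designs sources that are confusing at that size. An online user, however, meets the same sources at every sample size.

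We ask for how long one set of sources can remain confusing. In the model below, the answer is about $\log K$ doublings of the sample size. Those doublings can be placed arbitrarily late, so the worst-case overhead in round $t$ is at least of order $1/t$, which is not summable. Nevertheless, one algorithm keeps the sum of its overheads at $O(\log K)$ on every instance.

The closest positive results are of three kinds.

1. Blanchard, Fermanian and Marienwald [2] select neighboring sources by tests in batch mean estimation. With $t$ samples per source in dimension $d$, their tests resolve squared distances of order $\sqrt d\log K/t$.
2. Asadi et al. [1] estimate scalar means online. Their guarantees apply after an identification time that depends on the gaps between sources.
3. Koolen, Adamskiy and Warmuth [12] and Christiano [6] let a group of tasks share the cost of finding a common expert. They bound the summed regret of a fixed group, and Christiano's per-user bound for $k$ users out of $K$ already contains $\log(K/k)$.

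Our guarantee concerns one designated user, whose crowd is only approximately similar to it and changes over time. We know of no earlier overhead bound for this problem that is free of both dimension and horizon.

We first identify the error attainable with known similarity, then give the lower bounds, and then the matching algorithm. All proofs are in the Appendices.

## Problem Formulation

### Sources and predictions

There are $K$ independent sources, and source 1 belongs to the user. The features $x_i(t)$ of source $i$ form a Markov chain on a finite set $\mathcal X$, with transition matrix $P^i$, stationary distribution $\pi^i$ and an arbitrary start. Given the features, the labels are independent. At state $x$ the label has law $Q^i_x$ on a finite set $\mathcal Y\subset[0,1]$, with mean $m_i(x)$.

At time $t$ the user sees $x_1(t)$ and all earlier samples of all sources, and predicts $\hat y(t)$. Its expected squared loss in excess of the best possible is
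$$\mathcal E(t)=E\big[(\hat y(t)-m_1(x_1(t)))^2\big].$$

The user knows an integer $\tau\ge1$, a number $\kappa\ge1$ and a positive distribution $\mu$ such that, for all $i,x,x'$,
$$|(P^i)^\tau(x,x')-\pi^i(x')|\le\tfrac12\pi^i(x'),\qquad \mu(x)/\kappa\le\pi^i(x)\le\kappa\mu(x).\tag{1}$$
Irreducible aperiodic chains always satisfy (1) for some $\tau$ and $\kappa$. We write $\|\cdot\|$ for the norm of $L^2(\mu)$.

The hypothesis class is a nonempty closed set $\mathcal F\subset[0,1]^{\mathcal X}$. Its (doubling) dimension is a number $d\ge1$ such that every ball of $\mathcal F$ is covered by at most $e^d$ balls of half the radius, centered in $\mathcal F$. For a subset of a $p$-dimensional linear space, the volume bound $5^p$ allows $d=2p$. Let $f^*$ be a point of $\mathcal F$ nearest to $m_1$, and put $\Delta_{\mathcal F}=\|f^*-m_1\|^2$.

### The best crowd

Let $\Delta_i=\|m_i-m_1\|^2$. For the analysis only, number the sources so that $0=\Delta_1\le\dots\le\Delta_K$. Our benchmark is
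$$B(t)=\min\Big\{1,\ \Delta_{\mathcal F}+\min_{1\le k\le K}\Big[\frac1k\sum_{i\le k}\Delta_i+\frac d{kt}\Big]\Big\}.\tag{2}$$
A minimizing $k$ is denoted by $k^*(t)$.

The similarity $s_i$ of [13, Eqn. (4)] satisfies $\Delta_i\le|\mathcal Y|^2(1-s_i)$. Thus (2) has the form of the error bound in [13], with the faster rate $d/(kt)$ and with doubling dimension in place of VC dimension.

The function $B(t)$ is non-increasing and $tB(t)$ is non-decreasing. Adding the optimality inequalities at two times shows that $k^*(t)$ is non-increasing, as in [13, Proposition 3].

For a constant $A$, define the *total overhead*
$$\mathrm{Ov}_A(T)=\sum_{t\le T}\big(\mathcal E(t)-A\,B(t)\big)_+ .$$
Because of the positive part, good rounds cannot compensate for bad ones.

## Limits with Complete Information

In the *basic setting*, features are IID uniform on $p$ states, labels are Bernoulli, $\mathcal F=[0,1]^{\mathcal X}$, $d=2p$, and $\tau=\kappa=1$.

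Here an informed user attains $B(t)$ for every $t\ge2$. It averages $p\,y\,\mathbf 1\{x=x_1(t)\}$ over the past samples $(x,y)$ of its $k=k^*(t)$ closest sources and clips the result to $[0,1]$. The mean squared bias is at most $\frac1k\sum_{i\le k}\Delta_i$, and the variance is at most $p/(k(t-1))\le d/(kt)$. This is optimal at all times at once.

**Theorem 1.** *In the basic setting, fix numbers $0=\Delta_1\le\dots\le\Delta_K$ and define $B$ by (2). There is a distribution over instances with $\|m_i-m_1\|^2\le\Delta_i$ under which every user, even one given these numbers, has average error $\mathcal E(t)\ge B(t)/21000$ for all $t$.*

For a single sample size and sub-Gaussian means, this rate is Theorem 2 of [4]. We include Theorem 1 because one distribution must serve for all $t$ to justify $B$ as an online benchmark.

## Unavoidable Overhead of Learning Similarity

**Theorem 2.** *In the basic setting, let $k,t_0\ge1$ be integers with $M=\lfloor K/k\rfloor\ge2$. There are $M$ instances, each with $k^*(t)\ge k$ and $B(t)\le d/(kt)$, over which every user has average error*
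$$\mathcal E(t)\ge\frac1{1024\,t}\qquad\text{for } t_0\le t\le t_0M^2/4 .$$
*If $k\ge2048Ad$ and $T\ge t_0M^2/4$, then on one of these instances*
$$\mathrm{Ov}_A(T)\ge\tfrac1{1024}\log(M/2).$$

Taking $k=\lceil\sqrt K\rceil$ gives overhead $\Omega(\log K)$ for $A\ge1$ and $K\ge(2048Ad)^2$. Since $t_0$ is arbitrary, no overhead bound that holds round by round, uniformly over instances, can be summable.

The similarity in [13, Eqn. (4)] compares labels only. The next example shows that a condition on the features, such as the second part of (1), is needed.

**Proposition 3.** *Let $K=2p+1$. There are instances with $\tau=1$, $\kappa=4p^2$ and $B(t)\le2/t$ over which every user has average error $\mathcal E(t)\ge1/16$ for $t\le p/2$. Hence, for fixed $A$, one of them has $\mathrm{Ov}_A(K)=\Omega(K)$ as $K\to\infty$.*

## An Overhead-optimal Algorithm

### An online algorithm with audits

Testing a source for disagreement in every direction has a cost that grows with $d$. Our algorithm, `Crowd-Audit`, tests a source only in the directions of the algorithm's own past mistakes. It learns those directions by comparing each epoch's candidates with the next epoch's estimate.

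Only the samples at times $\tau+1,2\tau+1,\dots$ are retained. Epoch $j=0,1,\dots$ takes from each source three consecutive blocks of $n_j=\rho^j$ retained samples. Here $\rho\ge8$ is a power of two that depends only on $\kappa$. Set $\eta=1/1000$ and, summing over a block of source $i$, write
$$L_i(f)=\eta\sum(y-f(x))^2,\qquad \Gamma_i(f,v)=L_i(f)-L_i(f+v).$$

**Algorithm 1** `Crowd-Audit`

Start from any $\hat f_{-1}\in\mathcal F$. In epoch $j$, do the following.

1. **Audit (first blocks).** Put $w_1=1$. For $i\ge2$, use the first $n_{j-2}$ samples of the block to compute
$$U_{i,r}=\int e^{\Gamma_i(\hat f_{j-1},\,2^{-r}v)}\,\nu_{i,j-2-r}(dv),\qquad w_i=\prod_{r=0}^{j-2}\max\{1,U_{i,r}\}^{-2^{-r-2}}.$$
The measures $\nu$ come from Step 4, and an empty product is 1. Let $W=\sum_iw_i$.

2. **Pool (second blocks).** For integers $l\ge0$, let $R_l=2^l/\sqrt{Wn_j}$. Let $\mathcal C_l\subset\mathcal F$ be a smallest $(R_l/\rho)$-cover of the ball of $\mathcal F$ with center $\hat f_{j-1}$ and radius $R_l$.

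   An *expert* is a triple $(a,l,c)$ with $a\in\mathbb Z$ and $c\in\mathcal C_l$. Its initial weight is $V=2^{-|a|-l}/(6|\mathcal C_l|)$, and its stake on source $i$ is $\alpha_i=\min\{\frac12,2^aw_i\}$.

   Visit the sources in any fixed order. At source $i$, let $G_i$ be the law of $c$ when an expert is drawn in proportion to its current weight times its stake. Then multiply each expert's weight by
$$F_i=1-\alpha_i+\alpha_i\Lambda_i(c),\qquad \Lambda_i(c)=\frac{e^{-L_i(c)}}{\int e^{-L_i(f)}G_i(df)} .$$
   After the last source, put $\bar G=\sum_iw_iG_i/W$.

3. **Select (third block of source 1).** Draw $\hat f_j$ with probability proportional to $e^{-L_1(f)}\bar G(df)$.

4. **Record.** For $f\in\mathcal F$, let $[f]_j$ be the nearest point of $\mathcal C_l$, where $l$ is the least index whose ball contains $f$. If $j\ge1$, let $\nu_{i,j-1}$ be the law of $f-[\hat f_j]_{j-1}$, with $f$ drawn from the $G_i$ of epoch $j-1$.

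The user predicts with the latest $\hat f_j$ whose epoch ended at least $\tau$ rounds earlier, and with $\hat f_{-1}$ until there is one.

Several ingredients are borrowed. Step 2 is a specialist update, used to share data among tasks as in [12, 6]. Step 3 is a Gibbs estimator [3]. Using trusted data to choose from a list built on untrusted data comes from [5]. Down-weighting along suspicious directions is the idea of filtering in robust statistics [8], and $U_{i,r}$ follows the method of mixtures [14]. Our contribution is the feedback from Step 4 to Step 1, and the potential argument that it permits.

### Performance of `Crowd-Audit`

**Theorem 4.** *Assume (1). There are constants $\rho$ and $C$, depending only on $\kappa$, such that for every instance and every $T$, `Crowd-Audit` satisfies*
$$\sum_{t\le T}\big(\mathcal E(t)-C\tau B(t)\big)_+\ \le\ C\tau\log\frac{2K}{k^*(T)} .$$

**Main steps in the proof.** We attach to source $i$ a number $u_{ij}\ge0$, the part of its disagreement with the user that the recorded directions expose by epoch $j$. This number at least doubles in each epoch, and it is at most $\kappa n_jB(n_j)$ on the closer half of the current best crowd. The potential
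$$\Phi_j=\sum_ie^{-u_{ij}}$$
counts the sources not yet exposed. Apart from the benchmark, the error of an epoch is bounded by a decrease in $\log\Phi$ and a small fraction of the errors of the two neighboring epochs. Since $\log\Phi$ can decrease by at most $\log K$ in total, the overheads are summable.

Notes on the bound:

- For fixed $\kappa$ and $\tau$, Theorem 1 shows that the order of $B(t)$ cannot be improved. Theorem 2 shows the same for the logarithm, when the crowd has at least a constant times $d$ members.
- The overhead in [13, Theorem 5] sums to order $\sqrt{T\log T}$. Ours is bounded in $T$, against a benchmark with a faster rate. Their statement holds with high probability, whereas ours holds in expectation and requires knowing $\tau,\kappa,\mu$.
- For $\theta>0$, the rounds with $\mathcal E(t)>C\tau B(t)+\theta/t$ satisfy $\sum1/t\le C\tau\log(2K)/\theta$. In this sense the sources can be confusing for only $O(\log K)$ doublings of time.
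- We do not claim computational efficiency, or optimal dependence on $\kappa$ and $\tau$.

## Conclusion

For squared loss and free data from sources with bounded mixing times and comparable feature distributions, the total overhead of unknown similarity is $O(\log K)$. This order is necessary when $K$ is large relative to the dimension. It is paid only once, although the best crowd may change many times. Whether a polynomial-time algorithm can achieve it for linear classes is left open.

## Appendices

### Proof of Theorem 1

We use the van Trees inequality [9]. Suppose a smooth one-parameter model has Fisher information at most $I$. Suppose the prior has an absolutely continuous density that vanishes at the endpoints of its interval, with Fisher information $I_0$. Then every estimator has Bayes squared error at least $1/(I+I_0)$.

For $l\ge0$ and $x\in\mathcal X$, let $\xi_l(x)$ be independent with density $\cos^2(\pi u/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$. Put
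$$m_i(x)=\frac12+\frac1{16}\sum_{l:\,4^{-l}>\Delta_i}2^{-l}\xi_l(x).$$
Then $m_i(x)\in[3/8,5/8]$ and $|m_i(x)-m_1(x)|\le\sqrt{\Delta_i}$.

Fix $t$ and choose $l$ with $B(t)/8<4^{-l}\le B(t)/2$. Let $k\ge1$ be the number of sources with $\Delta_i<4^{-l}$. Since $B(t)\le4^{-l}+d/(kt)$, we have $kt/d\le2/B(t)$.

Condition on $x_1(t)=x$ and on all the variables $\xi$ except $\xi_l(x)$. Predicting $m_1(x)$ now amounts to estimating $2^{-l}\xi_l(x)/16$. Only $k$ sources depend on this parameter, and each of their samples carries information at most $5/p$. Hence $I\le5kt/p\le20/B(t)$, while $I_0=256\pi^24^l\le2048\pi^2/B(t)$. Their sum is below $21000/B(t)$. □

### Proof of Theorem 2

Let $\theta_g=\frac14+\frac g{2M\sqrt{t_0}}$ for $g=1,\dots,M$. For each $g$, give $k-1$ sources other than the user the constant mean $\theta_g$. Give any remaining sources mean 0. In instance $g$ the user has constant mean $\theta_g$. Then at least $k$ sources have $\Delta_i=0$, which gives the claims about $k^*$ and $B$. The instances differ only in the user's data.

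For $t$ in the stated range, let $r=\lfloor\frac M2\sqrt{t_0/t}\rfloor\in[1,M/2]$. The gap $\delta=\theta_{g+r}-\theta_g$ lies in $[1/(8\sqrt t),1/(4\sqrt t)]$. The KL divergence between the observations in instances $g$ and $g+r$ is at most $\frac{16}3t\delta^2\le\frac13$. By Pinsker's inequality, their total variation distance is at most $\frac12$.

Since $(\hat y-\theta_g)^2+(\hat y-\theta_{g+r})^2\ge\delta^2/2$, the two errors sum to at least $\delta^2/4\ge1/(256t)$. There are at least $M/2$ such pairs, and each instance lies in at most two. The average error is therefore at least $1/(1024t)$.

If $k\ge2048Ad$, then $AB(t)\le1/(2048t)$. The sum of $1/t$ over the range is at least $\log(M^2/4)$, which gives the last claim. □

### Proof of Proposition 3

Take $p$ states, uniform $\mu$, $\mathcal F=[0,1]^{\mathcal X}$ and $d=2p$. Draw $\xi\in\{0,1\}^{\mathcal X}$ uniformly. The user has IID uniform features and label $\xi(x)$ at $x$.

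Add one source for each $(x,b)\in\mathcal X\times\{0,1\}$. Its features are IID: with probability $1/(4p^2)$ the feature is uniform, and otherwise it is $x$. Its label is $b$ at $x$ and agrees with $\xi$ elsewhere. Then (1) holds with the stated constants. Exactly $p+1$ sources have $\Delta_i=0$, so $B(t)\le2/t$.

Let $t\le p/2$. With probability at least $1/2$, every added source has so far visited only its own state $x$. Independently, with probability at least $1/2$, the user has not seen $x_1(t)$ before. When both happen, $\xi(x_1(t))$ is a fair bit given the observations, so the conditional error is at least $1/4$. Thus $\mathcal E(t)\ge1/16$ on average, and the average overhead is at least $\lfloor p/2\rfloor/16-2A(1+\log p)$. □

### Proof of Theorem 4

The symbol $\lesssim$ hides factors that depend on $\kappa$ but **not on $\rho$**. Write $\langle\cdot,\cdot\rangle_i$ and $\|\cdot\|_i$ for $L^2(\pi^i)$, and $\log^+=\max\{\log,0\}$. Put
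$$h_i=m_i-f^*,\qquad \varepsilon_j=n_j\|\hat f_j-f^*\|^2,\qquad b_j=n_jB(n_j),\qquad \lambda_j=\kappa\varepsilon_{j-1}/\rho .$$
We regard the algorithm as running forever. The *history* of epoch $j$ consists of all retained samples and random draws from earlier epochs.

We use two elementary facts. For a probability measure $\nu$, a number $r\ge1$ and positive random variables $Y_v$,
$$\log\!\int\! e^{rg}d\nu\ge r\log\!\int\! e^{g}d\nu,\qquad E\Big[\frac1{\int Y_v\,d\nu}\Big]\le\frac1{\int (E[1/Y_v])^{-1}d\nu}.\tag{3}$$
The first is Jensen's inequality. For the second, put $c_v=E[1/Y_v]$. Cauchy–Schwarz gives $(\int c_v^{-1}d\nu)^2/\int Y_v\,d\nu\le\int Y_v^{-1}c_v^{-2}d\nu$, and we take expectations.

**Lemma 5.** *Take $n$ consecutive retained samples of source $i$. Condition on its earlier retained samples and on any data of other sources. For $f\in[0,1]^{\mathcal X}$ and $v\in[-1,1]^{\mathcal X}$,*
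$$\log Ee^{\Gamma_i(f,v)}\le\eta n\big(2\langle h_i,v\rangle_i-\tfrac78\|v\|_i^2\big)+\kappa n\|f-f^*\|^2+\tfrac1n,$$
$$\log Ee^{-\Gamma_i(f,v)}\le-\eta n\big(2\langle h_i,v\rangle_i-\tfrac98\|v\|_i^2\big)+\kappa n\|f-f^*\|^2+\tfrac1n.$$

#### The potential

For a probability measure $\nu$ on directions, define
$$\omega_i(v)=2\langle h_i,v\rangle_i-\tfrac34\|v\|_i^2,\qquad \Psi_i(\nu,n)=\log^+\!\int e^{\eta n\,\omega_i(v)}\nu(dv).$$
By (3), $\Psi_i(\nu,rn)\ge r\Psi_i(\nu,n)$ for $r\ge1$. Let $2^{-r}\nu$ denote the law of $2^{-r}v$. Put $u_{1j}=0$ and, for $i\ge2$,
$$X^r_{ij}=\Psi_i(2^{-r}\nu_{ij},n_{j+r}),\qquad u_{ij}=\sum_{r=0}^{j-2}2^{-r-1}X^r_{i,j-2-r}.$$
The history of epoch $j$ determines $u_{ij}$.

Since $\omega_i(v/2)\ge\omega_i(v)/2$ and $\rho\ge8$, we have $X^{r+1}_{ij}\ge\Psi_i(2^{-r}\nu_{ij},4n_{j+r})\ge4X^r_{ij}$. Consequently,
$$u_{i,j+1}\ge2u_{ij},\qquad u_{i,j+3}\ge\tfrac14X^1_{ij}\ge\tfrac12\Psi_i(\nu_{ij},2n_j)\quad(i\ge2).\tag{4}$$
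So $\Phi_j=\sum_ie^{-u_{ij}}\in[1,K]$ is non-increasing. Put $\gamma_j=\log(\Phi_{j-1}/\Phi_{j+4})$.

When $B(t)<1$, let $S(t)=\{1,\dots,\lceil k^*(t)/2\rceil\}$. For $i\in S(t)$, the number $\Delta_i$ is at most twice the average in (2). Hence $\|h_i\|^2\le2\Delta_i+2\Delta_{\mathcal F}\le4B(t)$. Since $\omega_i\le\frac43\|h_i\|_i^2$, we obtain
$$d/|S(t)|\le2tB(t),\qquad \Psi_i(\nu,n)\le\kappa nB(t)\quad\text{for all }\nu,\ n\text{ and }i\in S(t).\tag{5}$$

**Lemma 6.** *Given the history of epoch $j$, the weights $w_i$ are independent and satisfy*
$$E[w_i^{-1}]\le E[w_i^{-2}]\le6e^{\lambda_j+u_{ij}},\qquad E[w_i]\le3e^{\lambda_j-u_{i,j-1}}.$$

#### Error in one epoch

Let $\tilde f$ be any random element of $\mathcal F$, possibly depending on later epochs. With the objects of epoch $j$, define
$$c=[\tilde f]_j,\qquad \chi_i=\tfrac12\Psi_i(G_i-c,2n_j),\qquad Z=1+\sum_{i\ge2}w_ie^{-\chi_i}\le W,$$
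where $G_i-c$ is the law of $f-c$ under $G_i$.

**Lemma 7.** *If $B(n_j)<1$, then*
$$E\varepsilon_j\lesssim E\log(W/Z)+b_j\log\rho+n_jE\|\tilde f-f^*\|^2+E\varepsilon_{j-1}/\rho+1/n_j .$$

**Lemma 8.** *If $B(n_j)<1$ and $\tilde f=\hat f_{j+1}$, then $E\log(W/Z)\lesssim E\gamma_j+b_j+E\lambda_j$.*

Together these give, with $C_1\ge1$ depending only on $\kappa$,
$$E\varepsilon_j\le C_1\Big[E\gamma_j+b_j\log\rho+\frac{E\varepsilon_{j-1}+E\varepsilon_{j+1}}\rho+\frac1{n_j}\Big].\tag{6}$$

Next take $\tilde f=f^*$ and $S=S(n_j)$. By (5), $\chi_i$ and $u_{ij}$ are at most $\kappa b_j$ on $S$, so $Z\ge e^{-\kappa b_j}\sum_Sw_i$. Lemma 6 and convexity of $1/x$ bound the conditional mean of $1/Z$ by $6e^{\lambda_j+2\kappa b_j}/|S|$. Since $W\le K$, Jensen's inequality and Lemma 7 give, after enlarging $C_1$,
$$E\varepsilon_j\le C_1\Big[\log\frac{2K}{k^*(n_j)}+b_j\log\rho+\frac{E\varepsilon_{j-1}}\rho\Big].\tag{7}$$
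Both (6) and (7) also hold when $B(n_j)=1$, because then $\varepsilon_j\le n_j=b_j$.

#### Summing over epochs

Fix a power of two $\rho\ge8C_1$, and let $C_2=4C_1\log\rho$. Put
$$\ell=\log\frac{2K}{k^*(T)},\qquad o_j=(E\varepsilon_j-C_2b_j)_+,\qquad o_{-1}=1.$$
Recall that $b_j$ is non-decreasing and $k^*$ is non-increasing. For $n_j\le T$, (6) and (7) therefore imply
$$o_j\le C_1(E\gamma_j+1/n_j)+C_2(b_{j+1}-b_j)+\tfrac14(o_{j-1}+o_{j+1}),\tag{8}$$
$$o_j\le C_1\ell\,\mathbf 1\{b_j\le\ell\}+\tfrac14o_{j-1}.\tag{9}$$

Let $J$ be the last index with $n_J\le T$ and $b_J\le\ell$. If there is none, use (9) throughout. Otherwise use (9) for $j\ge J$, and treat $j<J$ as follows.

If $B(n_J)=1$, then $o_j=0$ for $0\le j<J$. If $B(n_J)<1$, use (8). The increments $b_{j+1}-b_j$ sum to at most $\ell$. By (5), $u_{i,J+3}\le\kappa\rho b_J\le\kappa\rho\ell$ on $S(n_J)$, and this set has at least $k^*(T)/2$ members. Hence
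$$\sum_{j<J}\gamma_j\le5\log(K/\Phi_{J+3})\le5(1+\kappa\rho)\ell.$$

In every case, each $o_j$ appears on the right-hand sides with total coefficient at most $\frac12$. All terms are finite and $\ell\ge\log2$, so
$$\sum_{j\ge0:\ n_j\le T}o_j\le C_3\ell,$$
with $C_3$ depending only on $\kappa$.

The first $4\tau$ rounds contribute at most $4\tau$. For $j\ge0$, the predictor $\hat f_j$ is used in $3\tau\rho n_j$ rounds, all with $n_j\le t\le4\tau\rho n_j$. In each of them, (1) shows that the law of $x_1(t)$ given $\hat f_j$ is at most $\frac32\kappa\mu$. Also $n_j\Delta_{\mathcal F}\le b_j\le tB(t)$. Therefore
$$\mathcal E(t)\le\frac{3\kappa(E\varepsilon_j+b_j)}{n_j}\le12\kappa\rho(C_2+1)\,\tau B(t)+\frac{3\kappa o_j}{n_j}.$$
Over $t\le T$, the last terms sum to at most $9\kappa\rho\tau C_3\ell$. □

### Proof of Lemma 5

Let $\phi(x,y)=\pm\eta[2(y-f(x))v(x)-v(x)^2]$, so that $\pm\Gamma_i=\sum_s\phi(x_s,y_s)$. Let $\bar\phi$ and $\sigma^2$ be the stationary means of $\phi$ and $\phi^2$. Then $|\phi|\le\frac14$ and $\sigma^2\le9\eta^2\|v\|_i^2$.

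We use the standard martingale decomposition for Markov chains. Put $\bar P=(P^i)^\tau$ and $g(x)=E[\phi\mid x]-\bar\phi$. By (1), any function $g'$ of stationary mean zero satisfies $\|\bar Pg'\|_\infty\le\frac12\sum_x\pi^i(x)|g'(x)|$. Thus $\psi=\sum_{r\ge1}\bar P^rg$ satisfies $\|\psi\|_\infty\le\sigma$ and $\psi=\bar P(g+\psi)$.

Let $x_0$ be the state $\tau$ steps before the block. The variables
$$\xi_s=\phi(x_s,y_s)-\bar\phi+\psi(x_s)-\psi(x_{s-1})$$
are martingale differences with $|\xi_s|\le1$. Their conditional variance is at most $2\cdot\frac32\sigma^2+2\sigma^2=5\sigma^2$. Using $e^\xi\le1+\xi+\xi^2$, we get
$$\log Ee^{\sum\phi}\le n\bar\phi+5n\sigma^2+2\sigma\le n\bar\phi+6n\sigma^2+1/n .$$

Here $6\sigma^2\le\eta\|v\|_i^2/16$ and $\bar\phi=\pm\eta(2\langle h_i+f^*-f,v\rangle_i-\|v\|_i^2)$. The lemma follows from $16\eta\le1$ and
$$2|\langle f^*-f,v\rangle_i|\le\|v\|_i^2/16+16\kappa\|f-f^*\|^2. \qquad\square$$

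### Proof of Lemma 6

The weights are conditionally independent because the sources are independent. The bounds are trivial for $i=1$ or $j\le1$. Otherwise, the last two terms in Lemma 5 total at most $\lambda_j+1$ for the audit block.

The first inequality of Lemma 5 gives
$$E\max\{1,U_{i,r}\}\le2\exp(\lambda_j+1+X^r_{i,j-2-r}).$$
Hölder's inequality with weights $2^{-r-1}$, whose sum is below 1, gives the bound on $Ew_i^{-2}$. Also $w_i^{-1}\le w_i^{-2}$, since $w_i\le1$.

For the other bound, note that $2\langle h_i,v/2\rangle_i-\frac98\|v/2\|_i^2\ge\omega_i(v)/2$. For $r\ge1$, the second inequality of Lemma 5 and (3) give
$$\begin{aligned}E\min\{1,1/U_{i,r}\}&\le\exp\big(\lambda_j+1-\Psi_i(2^{1-r}\nu_{i,j-2-r},\,n_{j-2}/2)\big)\\&\le\exp\big(\lambda_j+1-4X^{r-1}_{i,j-2-r}\big).\end{aligned}$$
Bound the factor with $r=0$ by 1, and apply Hölder's inequality with weights $2^{-r-2}$. The claim follows because $\sum_{r\ge1}2^{-r}X^{r-1}_{i,j-2-r}=u_{i,j-1}$. □

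### Proof of Lemma 7

Write $n=n_j$, $b=b_j$, $\lambda=\lambda_j$ and $S=S(n)$. Put
$$\zeta=n\|\tilde f-f^*\|^2+\frac{\varepsilon_{j-1}}\rho,\qquad D(G,c)=-\log\int e^{-\eta n\|f-c\|^2/(4\kappa)}G(df).$$

**An inequality for all experts.** The initial weights sum to 1. Each update preserves the sum, because $\int\Lambda_i\,dG_i=1$. So every expert satisfies $V\prod_iF_i\le1$.

Let $E_i$ condition on the history, all first blocks, and the second blocks of the sources visited before $i$. Define
$$\mathcal M=\sum_{\text{experts}}V\prod_i\frac{1/F_i}{E_i[1/F_i]}.$$
Its mean is 1 given the history and the first blocks. Every expert satisfies $\prod_i(E_i[1/F_i])^{-1}\le\mathcal M/V^2$.

Let $\mathrm{kl}$ denote binary relative entropy, and put $I_i(c)=E_i[1/\Lambda_i(c)]$ for each fixed candidate $c$. For $\sigma\in[0,1]$, the weighted AM–GM inequality gives $F_i\ge\Lambda_i(c)^\sigma e^{-\mathrm{kl}(\sigma,\alpha_i)}$. By Jensen's inequality, $E_i[1/F_i]\le e^{\mathrm{kl}(\sigma,\alpha_i)}I_i(c)^\sigma$. Hence
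$$\sum_i\sigma_i\log\frac1{I_i(c)}\le\sum_i\mathrm{kl}(\sigma_i,\alpha_i)+2\log\frac1V+\log\mathcal M .\tag{10}$$
This holds simultaneously for all experts and all $(\sigma_i)\in[0,1]^K$. We may therefore choose them in hindsight.

**Weights on the sources.** Let $\beta=2\kappa b+\lambda$ and
$$g_i=\min\{1,e^{\beta-\chi_i}w_i\},\quad N=\sum_ig_i,\quad q_i=g_i/N,\quad H=\beta+\log(W/Z).$$
By (5), $\chi_i$ and $u_{ij}$ are at most $\kappa b$ on $S$. In particular $g_1=1$, so $1\le Z\le N\le e^\beta W$. Writing $\mathrm{KL}=\sum_iq_i\log(q_iW/w_i)$, we obtain
$$\mathrm{KL}+\sum_iq_i\chi_i\le H,\qquad|\log(N/W)|\le H,\qquad1/W\le H+3/N.\tag{11}$$
For the last bound, use $W\ge1$ if $\beta\ge1$, and $1/W\le e^\beta/N$ otherwise.

Moreover $N\ge N_0:=\sum_S\min\{1,e^{\kappa b+\lambda}w_i\}$, and $N_0$ is determined by the history and the first blocks. Lemma 6, convexity and (5) give
$$E[1/N_0]\le7/|S|\le14b/d.\tag{12}$$

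**Choice of expert.** Take $c=[\tilde f]_j$ and its level $l$. Since $n\|\tilde f-\hat f_{j-1}\|^2\le2\rho^2\zeta$, minimality of $l$ gives $nR_l^2=4^l/W\le1/W+8\rho^2\zeta$. With (11), this yields
$$n\|c-f^*\|^2\lesssim\zeta+H+1/N,\qquad4^l\le8\rho^2e^H(1+N\zeta).\tag{13}$$
Choose $a$ so that $\theta=2^aW/N\in(\frac14,\frac12]$. Then $|a|\lesssim1+H$. Since $\log|\mathcal C_l|\le d\log_2\rho$,
$$\log(1/V)\lesssim d\log\rho+H+N\zeta.\tag{14}$$

Take $\sigma_i=\theta g_i\le\frac12$. For $\sigma\le\frac12$ and $z>0$,
$$\mathrm{kl}(\sigma,\min\{\tfrac12,z\})\le2\big(\sigma\log(\sigma/z)-\sigma+z\big).$$
To check this, note that both sides vanish at $z=\sigma$ and compare their derivatives in $z$. Since $\sigma_i=\theta Nq_i$ and $2^aw_i=\theta Nw_i/W$, it follows that $\sum_i\mathrm{kl}(\sigma_i,\alpha_i)\le2\theta N\,\mathrm{KL}$. Dividing (10) by $\theta N$ and using (11) and (14), we get
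$$\sum_iq_i\log\frac1{I_i(c)}\lesssim H+\zeta+\frac{d\log\rho+\log^+\mathcal M}{N_0}.\tag{15}$$

**Mass of $\bar G$ near $c$.** We have $1/\Lambda_i(c)=\int e^{\Gamma_i(c,f-c)}G_i(df)$. The bracket in the first inequality of Lemma 5 equals $\omega_i(v)-\|v\|_i^2/8$. Applying that lemma to each fixed candidate, and then Cauchy–Schwarz, gives
$$\log I_i(c)\le\chi_i-\tfrac12D(G_i,c)+\kappa n\|c-f^*\|^2+1/n .$$
Jensen's inequality gives $D(\bar G,c)\le\mathrm{KL}+\sum_iq_iD(G_i,c)$. Combining these with (11), (13) and (15),
$$D(\bar G,c)+n\|c-f^*\|^2\lesssim H+\zeta+\frac{d\log\rho+\log^+\mathcal M}{N_0}+\frac1n.\tag{16}$$
Since $\log^+\mathcal M\le\mathcal M$ and $E[\mathcal M\mid N_0]=1$, (12) shows that the term with $N_0$ has mean $\lesssim b\log\rho$.

**Selection.** Condition on everything through the second blocks. On the user's third block, write $v=f-f^*$ and $\Gamma=\Gamma_1(f^*,v)$. Lemma 5 and $2|\langle h_1,v\rangle_1|\le8\|h_1\|_1^2+\|v\|_1^2/8$ give
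$$Ee^{\Gamma}\le e^{-\frac34\eta n\|v\|_1^2+\kappa b+1/n},\qquad Ee^{-\Gamma}\le e^{\frac54\eta n\|v\|_1^2+\kappa b+1/n}.$$

Given that block, $\hat f_j$ has law proportional to $e^\Gamma\bar G$. By Jensen's inequality, the mean of $\frac34\eta n\|v\|_1^2$ under this law is at most
$$\log\int e^{\Gamma+\frac34\eta n\|v\|_1^2}d\bar G-\log\int e^\Gamma d\bar G .$$
By Jensen's inequality and (3), the expectation of this expression is at most
$$2\kappa b+2/n-\log\int e^{-\frac54\eta n\|v\|_1^2}d\bar G.$$

For any $c'\in\mathcal F$ we have $\|v\|_1^2\le2\kappa\|f-c'\|^2+2\kappa\|c'-f^*\|^2$. Applying (3) with $r=10\kappa^2$, the conditional mean of $\varepsilon_j$ is
$$\lesssim b+1/n+\inf_{c'\in\mathcal F}\big[D(\bar G,c')+n\|c'-f^*\|^2\big].$$
On every outcome, the infimum is at most the left side of (16). Taking expectations proves the lemma. □

### Proof of Lemma 8

Write $\lambda=\lambda_j$, $\gamma=\gamma_j$ and $(u_i^-,u_i,u_i^+)=(u_{i,j-1},u_{ij},u_{i,j+3})$. Here $G_i-c=\nu_{ij}$, so (4) gives $Z\ge Z':=\sum_iw_ie^{-u_i^+}$.

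The numbers $u_i^+$ depend on the weights, so we first bound $W/Z'$ on each outcome. Define
$$Y=\sum_iw_i(1-e^{-u_i^-}),\qquad\Xi=\frac1{12e^\lambda\Phi_j}\sum_i\frac{e^{-2u_i}}{w_i}.$$
Since $w_i\le1$,
$$W-Z'\le Y+\Phi_{j-1}-\Phi_{j+3}\le Y+\gamma\Phi_{j-1}.$$
By (4) and Cauchy–Schwarz,
$$\Phi_{j+4}^2\le\Big(\sum_ie^{-3u_i^+/2}\Big)^2\le Z'\sum_i\frac{e^{-2u_i^+}}{w_i}\le12e^\lambda\Phi_{j-1}\,\Xi\,Z'.$$
Therefore
$$\frac W{Z'}\le1+12e^{\lambda+2\gamma}\,\Xi\Big(\frac Y{\Phi_{j-1}}+\gamma\Big)\le e^{2\lambda+2\gamma}\max\{1,\Xi\}\Big(1+\frac{12e^{-\lambda}Y}{\Phi_{j-1}}+12\gamma\Big),$$
and so
$$\log(W/Z)\le2\lambda+14\gamma+(\Xi-1)_++12e^{-\lambda}Y/\Phi_{j-1}.\tag{17}$$

Now condition on the history. Lemma 6 and $u_i\ge2u_i^-$ give
$$EY\le3e^\lambda\sum_i\big(e^{-u_i^-}-e^{-2u_i^-}\big)\le3e^\lambda(\Phi_{j-1}-\Phi_j).$$
Hence the last term of (17) has unconditional mean at most $36E\gamma$.

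Lemma 6 also gives $E\Xi\le\frac12$ and, by independence, $\mathrm{Var}\,\Xi\le1/\Phi_j$, both conditionally on the history. Because $E\Xi\le\frac12$, we have $(\Xi-1)_+\le(\Xi-E\Xi)^2$. So the conditional mean of $(\Xi-1)_+$ is at most $1/\Phi_j$.

Finally, $1/\Phi_j\lesssim b_j$. If $\kappa b_j\ge1$, this follows from $\Phi_j\ge1$. Otherwise (5) gives $\Phi_j\ge|S(n_j)|/e\ge1/(2eb_j)$. Taking expectations in (17) completes the proof. □
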